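\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\HH}{\mathcal H}
\newcommand{\PP}{\mathcal P}
\newcommand{\BB}{\mathbb B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dm}{d}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\av}{av}

\title{Exact Conditions for Strong Convergence of\\ Averaged Relaxed Cutters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaged relaxed cutter methods seek a common point of two closed convex sets $A$ and $B$ in a Hilbert space by projecting onto separating hyperplanes. Their strong convergence is usually obtained by assuming that the pair $\{A,B\}$ is regular on a ball containing the iterates. We replace this assumption with a strictly weaker one, \emph{thin regularity}, and prove that it is necessary and sufficient for strong convergence with all continuous regular cutters. It holds for a class of constraints in $L^2$ that includes pairs which are regular on no ball centred at a feasible point. We also settle the Douglas--Rachford choice of parameters, which the existing theory of cutters excludes: the iterates converge to a feasible point for all continuous regular cutters if and only if $0\in\inte(A-B)$, and the convergence is then strong.
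\end{abstract}

\section{Introduction}

Let $A$ and $B$ be closed convex subsets of a real Hilbert space $\HH$ with $C:=A\cap B\neq\emptyset$. Many methods for finding a point of $C$ compose relaxed projections onto the two sets and average the result with the current iterate. When projections are expensive they can be replaced by \emph{cutters}, such as subgradient projectors.

D\'iaz Mill\'an, Lindstrom and Roshchina \cite{DLR} proved that the resulting iterates converge weakly to a point of $C$, provided that small steps force the iterates to be close to the sets. They obtained strong convergence under any one of three further assumptions: finite dimension, compactness of one set, or linear regularity of the pair. They excluded the Douglas--Rachford parameters, and showed by example that these can produce infeasible fixed points.

All three assumptions are instances of \emph{regularity} of the pair, which has been the standard hypothesis since the work of Bauschke and Borwein \cite{BB93,BB96}. For general cutters, the strongest results known to us are those of Cegielski, Reich and Zalas \cite{CRZ18,CRZ25}. They prove strong convergence when the cutters and the pair are regular on suitable balls. Building on Cegielski \cite{Ceg}, they allow any two relaxation factors whose product is less than $4$. For the Douglas--Rachford method this product equals $4$.

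Hundal's example \cite{Hundal} shows that some assumption on the sets is needed. Regularity assumptions are also known to be necessary in related questions, namely linear convergence \cite{LTT} and stability of alternating projections under perturbations of the sets \cite{BDDM}. One might therefore expect regularity to be the exact condition for cutter methods too. This turns out to be false. Our contributions are the following.
\begin{enumerate}
\item We prove strong convergence under \emph{thin regularity}, which asks for regularity only along directions in which $C$ is asymptotically flat.
\item We prove that this condition cannot be weakened. For \emph{every} pair that violates it, there are continuous regular cutters whose iterates converge weakly but not strongly.
\item We prove that the Douglas--Rachford parameters may be used with all such cutters exactly when $0\in\inte(A-B)$.
\end{enumerate}

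\subsubsection*{Outline}
Section~\ref{sec:prelim} recalls the method and collects some facts about support functions. Section~\ref{sec:main} contains the two characterisations, Theorems~\ref{thm:main} and~\ref{thm:DR}. In Section~\ref{sec:imp} we apply them to particular sets and cutters, and Example~\ref{ex:L2} shows that thin regularity is strictly weaker than regularity. Section~\ref{sec:disc} compares cutters with projections and lists some open questions.

\section{Background and preliminaries}\label{sec:prelim}

We write $\BB$ for the closed unit ball and $\wto$ for weak convergence. For a nonempty closed convex set $S$, the projection and the distance function are $P_S$ and $\dm(\cdot,S)$. For real $s$ we put $s_\pm:=\max\{\pm s,0\}$.

\begin{definition}
A vector $w$ is a \emph{cut} for $S$ at $x$ if
\[
\inf_{s\in S}\ip{w}{x-w-s}\ge0,
\]
and a \emph{strict cut} if this infimum is positive. A map $\PP_S:\HH\to\HH$ with fixed point set $S$ is a \emph{cutter} for $S$ if $x-\PP_Sx$ is a cut for $S$ at $x$ for every $x$. The cutter is \emph{regular} if $\xi_k-\PP_S\xi_k\to0$ implies $\dm(\xi_k,S)\to0$ for every sequence $(\xi_k)$. It is \emph{boundedly regular} if this holds for bounded sequences (see \cite[Definition 3.1]{CRZ18}).
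\end{definition}

The projection $P_S$ is a continuous regular cutter. Given cutters $\PP_A,\PP_B$ and parameters $\gamma,\mu<2$ and $\lambda>0$, we follow \cite{DLR} and set
\[
\mathcal R_S^\gamma:=\Id+(2-\gamma)(\PP_S-\Id),\qquad
\mathcal T:=\lambda\,\mathcal R_B^\mu\mathcal R_A^\gamma+(1-\lambda)\Id .
\]
An \emph{orbit} is a sequence $x_n=\mathcal T^nx_0$. With $a:=2-\gamma$ and $b:=2-\mu$, one step reads
\begin{equation}\label{eq:step}
u_n=x_n-\PP_Ax_n,\quad y_n=x_n-au_n,\quad v_n=y_n-\PP_By_n,\quad x_{n+1}=x_n-\lambda(au_n+bv_n).
\end{equation}
We call the parameters \emph{admissible} if
\begin{equation}\label{eq:adm}
ab<4\quad\text{and}\quad 2\lambda(a+b-ab)<4-ab .
\end{equation}
This is the range given by Cegielski's composition theorem \cite[Theorem 3.8]{Ceg}. It contains all $\gamma,\mu\in(0,2)$ and $\lambda\in(0,1]$, since $4-ab-2(a+b-ab)=\gamma\mu$. The parameters are \emph{of Douglas--Rachford type} if $\gamma=\mu=0$ and $\lambda\in(0,1)$.

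The pair $\{A,B\}$ is \emph{regular} on a set if every sequence $(z_k)$ in that set with $\dm(z_k,A)\to0$ and $\dm(z_k,B)\to0$ satisfies $\dm(z_k,C)\to0$. It is \emph{boundedly regular} if it is regular on every ball. The result we improve is the following, from \cite[Section 3]{DLR}.

\begin{theorem}[D\'iaz Mill\'an, Lindstrom and Roshchina]\label{thm:DLR}
Let $\gamma,\mu\in(0,2)$ and $\lambda\in(0,1]$, and let $(x_n)$ be an orbit such that
\begin{enumerate}[label=\textup{(\Roman*)}]
\item $x_n-\PP_Ax_n\to0$ implies $\dm(x_n,A)\to0$;
\item $x_n-\PP_By_n\to0$ implies $\dm(x_n,B)\to0$.
\end{enumerate}
Then $(x_n)$ converges weakly to a point of $C$. The convergence is strong if $\dim\HH<\infty$, or if $A$ or $B$ is compact, or if $\dm(\cdot,C)\le\kappa\max\{\dm(\cdot,A),\dm(\cdot,B)\}$ for some $\kappa$ on a ball that is centred in $C$ and contains $x_0$.
\end{theorem}

A sequence is \emph{Fej\'er monotone} with respect to $C$ if its distance to each point of $C$ is nonincreasing. Such a sequence converges weakly to a point of $C$ if all its weak cluster points lie in $C$, and strongly to a point of $C$ if its distance to $C$ tends to zero \cite[Theorems 5.5 and 5.11]{BC}.

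All of these notions are invariant under translation, so we may place any chosen point of $C$ at the origin. If $0\in S$, we write $S_1:=S\cap\BB$ and $\sigma_S(w):=\sup_{s\in S}\ip ws$. The function $\sigma_S$ is then nonnegative, sublinear and weakly lower semicontinuous. The next lemma consists of standard arguments; part (iii) goes back to \cite{BB93}.

\begin{lemma}\label{lem:supp}
Assume that $0\in C$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $S\ni0$ be closed and convex. If $w_k\in\BB$ and $\sigma_{S_1}(w_k)\to0$, then there are $w_k'$ with $w_k'-w_k\to0$ and $\sigma_S(w_k')\to0$.
\item If $\eps>0$ and $\sigma_C(w)\le\eps$, then $w$ is in the closure of $\{u+v:\sigma_A(u)+\sigma_B(v)\le\eps\}$.
\item If $0\in\inte(A-B)$, then $\delta\BB\subset A_1-B_1$ for some $\delta>0$, and $\{A,B\}$ is boundedly regular.
\item If $0\notin\inte(A-B)$, then there are unit vectors $e_j,f_j$ and a vector $e$, possibly zero, such that
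\[
e_j\wto e,\qquad e_j+f_j\to0,\qquad \sigma_A(e_j)+\sigma_B(f_j)\to0,\qquad \sigma_A(e)=\sigma_B(-e)=0,
\]
and $\ip{e_i}{e_j}\ge-\frac12$ for all $i,j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $c_k:=P_Sw_k\in S_1$ and $w_k':=w_k-c_k$. Then $\sigma_S(w_k')=\ip{w_k'}{c_k}$, so
\[
\sigma_S(w_k')+\|c_k\|^2=\ip{w_k}{c_k}\le\sigma_{S_1}(w_k)\to0 .
\]

(ii) By scaling we may take $\eps=1$. Write $S^\circ:=\{w:\sigma_S(w)\le1\}$. The set $K$ in question is convex and contains $A^\circ\cup B^\circ$. The bipolar theorem gives $K^\circ\subset A\cap B$, and then $\overline K=K^{\circ\circ}\supset C^\circ$.

(iii) The convex set $A_1-B_1$ is weakly compact, hence closed. It is absorbing because $A-B\subset\bigcup_nn(A_1-B_1)$. By Baire's theorem it contains a ball $\delta\BB$. Now let $p\in A$ and $q\in B$ with $\eps:=\|p-q\|>0$. Write $\delta(q-p)/\eps=p_1-q_1$ with $p_1\in A_1$ and $q_1\in B_1$. The point
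\[
\frac{\delta p+\eps p_1}{\delta+\eps}=\frac{\delta q+\eps q_1}{\delta+\eps}
\]
lies in $C$, so $\dm(p,C)\le\|p-q\|(\|p\|+1)/\delta$. Taking $p=P_Az_k$ and $q=P_Bz_k$ gives bounded regularity.

(iv) Choose $w_j\to0$ outside the closed convex set $A_1-B_1$. Separation gives unit vectors $d_j$ with
\[
\sigma_{A_1}(d_j)+\sigma_{B_1}(-d_j)\le\ip{d_j}{w_j}\to0 .
\]
Apply (i) to $d_j$ and $A$, and to $-d_j$ and $B$, and normalise to obtain $e_j$ and $f_j$. Along a subsequence $e_j\wto e$, and weak lower semicontinuity gives $\sigma_A(e)=\sigma_B(-e)=0$. Since $\lim_i\lim_j\ip{e_i}{e_j}=\|e\|^2\ge0$, a further subsequence has the last property.
\end{proof}

\section{Convergence of Cutter Methods}\label{sec:main}

We begin with the basic descent estimate. For admissible parameters its conclusions are known \cite{Ceg,CRZ25}. We keep two support function terms that are usually discarded, because they control the Douglas--Rachford case.

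\begin{lemma}\label{lem:descent}
Let the parameters be admissible or of Douglas--Rachford type. Then every orbit is Fej\'er monotone with respect to $C$, and the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item In the admissible case, $u_n\to0$ and $v_n\to0$.
\item In the Douglas--Rachford case, $u_n+v_n\to0$. If $0\in C$, then also $\sigma_A(u_n)+\sigma_B(v_n)\to0$.
\item In both cases, every orbit of boundedly regular cutters satisfies \textup{(I)} and \textup{(II)}.
\end{enumerate}
\end{lemma}

\begin{proof}
Place an arbitrary point of $C$ at the origin. Since $u_n$ and $v_n$ are cuts,
\[
\ip{u_n}{x_n}\ge\|u_n\|^2+\sigma_A(u_n),\qquad
\ip{v_n}{x_n}\ge\|v_n\|^2+a\ip{u_n}{v_n}+\sigma_B(v_n).
\]
Expanding $\|x_{n+1}\|^2$ with \eqref{eq:step} gives
\begin{equation}\label{eq:descent}
\|x_{n+1}\|^2\le\|x_n\|^2-\lambda Q(u_n,v_n)-2\lambda\big(a\sigma_A(u_n)+b\sigma_B(v_n)\big),
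\end{equation}
where
\[
Q(u,v):=a(2-\lambda a)\|u\|^2+2ab(1-\lambda)\ip uv+b(2-\lambda b)\|v\|^2 .
\]
The $2\times2$ matrix of $Q$ has determinant $ab\,(4-ab-2\lambda(a+b-ab))$. Under \eqref{eq:adm}, this matrix is positive definite when $\lambda$ is replaced by $0$, and its determinant stays positive up to the given $\lambda$. Hence $Q$ is positive definite. In the Douglas--Rachford case, $Q(u,v)=4(1-\lambda)\|u+v\|^2$. Fej\'er monotonicity follows in both cases, and summing \eqref{eq:descent} gives (i) and (ii).

For (iii), condition (I) holds because the orbit is bounded. If $x_n-\PP_By_n=au_n+v_n\to0$, then $u_n,v_n\to0$ by (i) or (ii). Thus $y_n-x_n\to0$ and $\dm(y_n,B)\to0$, which gives (II).
\end{proof}

For $z\in C$ define the seminorm
\[
|h|_z:=\sup\big\{|\ip{h}{c-z}|:\ c\in C,\ \|c-z\|\le1\big\}\le\|h\| .
\]
For a unit vector $h$, it measures the width of $C$ near $z$ in the direction $h$. A Fej\'er monotone sequence always converges in this seminorm.

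\begin{lemma}\label{lem:dini}
Let $(x_n)$ be Fej\'er monotone with respect to $C$, and let $\bar x$ be one of its weak cluster points. Then $|x_n-\bar x|_z\to0$ for every $z\in C$.
\end{lemma}

\begin{proof}
Take $z=0$ and let $\ell:=\lim\|x_n\|$. The functions
\[
F_n(c):=\|x_n-c\|^2-\|c\|^2=\|x_n\|^2-2\ip{x_n}{c}
\]
are weakly continuous on the weakly compact set $C_1$, and they are nonincreasing in $n$. A subsequence, and hence the whole sequence, converges pointwise to the weakly continuous function $\ell^2-2\ip{\bar x}{c}$. By Dini's theorem the convergence is uniform on $C_1$. Therefore $\sup_{c\in C_1}|\ip{x_n-\bar x}{c}|\to0$.
\end{proof}

So strong convergence can fail only along directions in which $C$ is thin. This suggests asking for regularity in those directions alone.

\begin{definition}
The pair $\{A,B\}$ is \emph{thinly regular at} $z\in C$ if, for every sequence $(z_k)$,
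\begin{equation}\label{eq:thin}
z_k\wto z,\quad \dm(z_k,A)\to0,\quad\dm(z_k,B)\to0,\quad|z_k-z|_z\to0
\end{equation}
together imply $z_k\to z$. It is \emph{thinly regular} if this holds at every $z\in C$.
\end{definition}

\begin{lemma}\label{lem:regthin}
If $\{A,B\}$ is regular on some ball of positive radius centred at $z\in C$, then it is thinly regular at $z$.
\end{lemma}

\begin{proof}
Take $z=0$ and assume \eqref{eq:thin}. By convexity, \eqref{eq:thin} is preserved when all $z_k$ are multiplied by a fixed $t\in(0,1)$. So we may assume that the $z_k$ lie in the given ball and in $\BB$. Then $\dm(z_k,C)\to0$ and $P_Cz_k\in C_1$, whence
\[
\|z_k\|^2=\ip{z_k}{z_k-P_Cz_k}+\ip{z_k}{P_Cz_k}\le\dm(z_k,C)+|z_k|_0\to0 .\qedhere
\]
\end{proof}

The converse results need more work. We shall first construct a sequence and then find cutters that generate it. The next lemma supplies the cutters.

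\begin{lemma}\label{lem:ext}
Let $(\xi_n)$ be a sequence of distinct points with no strong cluster point, and let $w_n$ be a strict cut for $S$ at $\xi_n$. Assume that $\dm(\xi_n,S)\to0$ or that $\inf_n\|w_n\|>0$. Then there is a continuous regular cutter $\PP_S$ for $S$ with $\PP_S\xi_n=\xi_n-w_n$ for all $n$.
\end{lemma}

\begin{proof}
Choose positive radii $r_n\to0$ so that the balls $\xi_n+r_n\BB$ are pairwise disjoint and $w_n$ is a cut at every point of the $n$th ball. This family of balls is locally finite, since $(\xi_n)$ has no cluster point. Put $W(x):=x-P_Sx$ outside the balls. On the $n$th ball put
\[
W(x):=\theta(x-P_Sx)+(1-\theta)w_n,\qquad \theta:=\|x-\xi_n\|/r_n .
\]
Then $W$ is continuous. Since the cuts at $x$ form a convex set, $W(x)$ is a cut at $x$.

On the $n$th ball we have $\ip{w_n}{x-P_Sx}\ge\|w_n\|^2>0$, so there $x\notin S$ and $\|W(x)\|\ge\|w_n\|$. Hence $\PP_S:=\Id-W$ is a cutter with fixed point set $S$, and it has the required values.

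Suppose that $W(q_i)\to0$. For terms outside the balls, $\dm(q_i,S)=\|W(q_i)\|$. If infinitely many $q_i$ lie in balls, with indices $n_i$, then $w_{n_i}\to0$. This forces $n_i\to\infty$ and rules out the second alternative. Thus $\dm(q_i,S)\le\dm(\xi_{n_i},S)+r_{n_i}\to0$ along those terms too.
\end{proof}

The central step is the construction of a curve that turns from each vector of an orthonormal sequence to the next while losing little norm. This motion is familiar from Hundal's example \cite{Hundal}, where the sets are designed to produce it. Here the sets are given, and the velocity must be split into two parts, one permitted by $A$ and the other by $B$.

\begin{proposition}\label{prop:curve}
Suppose that $\{A,B\}$ is not thinly regular at $0\in C$. Then there are a $C^1$ curve $X:[0,\infty)\to\HH$, continuous maps $U,V:[0,\infty)\to\HH$ and a positive continuous function $\kappa$ such that
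\begin{equation}\label{eq:curve}
X'=-(U+V),\qquad \ip UX-\sigma_A(U)\ge\kappa,\qquad\ip VX-\sigma_B(V)\ge\kappa,
\end{equation}
and, as $t\to\infty$,
\begin{equation}\label{eq:asym}
X(t)\wto0,\qquad\dm(X(t),A)+\dm(X(t),B)\to0,\qquad\lim\|X(t)\|>0 .
\end{equation}
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:supp}(iii) and~\ref{lem:regthin}, we have $0\notin\inte(A-B)$. Take $e_j,f_j,e$ from Lemma~\ref{lem:supp}(iv), and let $M:=\{e\}^\perp$.

For $k=0,1,\dots$ let $I_k:=[k-1,k+1]\cap[0,\infty)$. Put $\chi_k(t):=\cos^2(\pi(t-k)/2)$ on $I_k$, and $\chi_k:=0$ elsewhere. These functions form a $C^1$ partition of unity on $[0,\infty)$. At most two of them are nonzero at any point, and $\sum_k|\chi_k'|\le\pi$.

We use the following observation three times. Let $\omega$ be positive and continuous, and let $m_k\ge0$ be continuous and zero outside $I_k$. Then, with $m:=\sum_km_k$,
\begin{equation}\label{eq:small}
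m_k\le2^{-k-3}\min_{[0,k+1]}\omega\ \text{ for all }k
\quad\Longrightarrow\quad
m(t)+\int_t^\infty m\le\omega(t)\ \text{ for all }t .
\end{equation}
Indeed, the $k$th term contributes nothing if $t>k+1$, and at most $3\cdot2^{-k-3}\omega(t)$ otherwise.

\medskip\noindent\emph{Step 1: a spiral.}
There is a sequence satisfying \eqref{eq:thin} with $z=0$ and $\|z_k\|\to r>0$. Its projections onto any fixed finite-dimensional subspace tend to zero. So, after passing to a subsequence, the Gram--Schmidt process gives orthonormal vectors $g_k\in M$ with $z_k-rg_k\to0$. Thus
\[
\dm(rg_k,A)+\dm(rg_k,B)\to0,\qquad\sigma_{C_1}(\pm g_k)\to0 .
\]
By Lemma~\ref{lem:supp}(i) and (ii), there are vectors $u_k^\pm,v_k^\pm$ such that
\[
\eps_k:=\max_\pm\Big(\|u_k^\pm+v_k^\pm\mp g_k\|+\sigma_A(u_k^\pm)+\sigma_B(v_k^\pm)\Big)\to0 .
\]
We may assume that $u_k^\pm+v_k^\pm\in M$. Indeed, this sum can be replaced by its projection onto $M$ by adding a nonnegative multiple of $e$ to $u_k^\pm$, or of $-e$ to $v_k^\pm$, and doing so does not increase $\eps_k$.

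Define
\[
\rho(t):=\frac r4\Big(1+\frac1{1+t}\Big),\qquad
\varphi_k:=\frac{\rho\,\chi_k}{(\sum_i\chi_i^2)^{1/2}},\qquad
p:=\sum_k\varphi_kg_k .
\]
Then $\|p\|=\rho$ and $\sum_k\varphi_k\le\sqrt2\rho<r$. So for $t\in[k,k+1]$ the point $p(t)$ is a convex combination of $0$, $rg_k$ and $rg_{k+1}$. Hence $p$ has the properties \eqref{eq:asym}. It remains to obtain \eqref{eq:curve} by a perturbation of $p$ that vanishes at infinity.

\medskip\noindent\emph{Step 2: splitting the velocity.}
The function
\[
\omega:=\min\Big\{\frac1{1+t},\ \frac{-\rho\rho'}{\|p'\|+\rho+4}\Big\}
\]
is positive and continuous, and it does not depend on the choice of the orthonormal sequence. By \eqref{eq:small}, we may pass to a subsequence of $(g_k,u_k^\pm,v_k^\pm)$ and relabel so that $\nu:=\sum_k\eps_k|\varphi_k'|$ satisfies $\nu(t)+\int_t^\infty\nu\le\omega(t)$. Put
\[
U_0:=\sum_k\big((\varphi_k')_-u_k^++(\varphi_k')_+u_k^-\big),\qquad
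V_0:=\sum_k\big((\varphi_k')_-v_k^++(\varphi_k')_+v_k^-\big).
\]
Each of $\|U_0+V_0+p'\|$, $\sigma_A(U_0)$ and $\sigma_B(V_0)$ is at most $\nu\le\omega$. The curve
\[
q(t):=p(t)+\int_t^\infty(U_0+V_0+p')
\]
lies in $M$, and it satisfies $q'=-(U_0+V_0)$ and $\|q-p\|\le\omega$. Since $\ip{p'}{p}=\rho\rho'$,
\[
\ip{U_0+V_0}{q}\ge-\rho\rho'-\omega(\|p'\|+\rho+1)\ge3\omega .
\]
So the continuous functions $\alpha:=\ip{U_0}{q}-\omega$ and $\beta:=\ip{V_0}{q}-\omega$ satisfy
\begin{equation}\label{eq:ab}
\ip{U_0}{q}-\sigma_A(U_0)\ge\alpha,\qquad\ip{V_0}{q}-\sigma_B(V_0)\ge\beta,\qquad\alpha+\beta\ge\omega .
\end{equation}

\medskip\noindent\emph{Step 3: balancing the two parts.}
One of $\alpha$ and $\beta$ may be negative. To correct this, we move the curve slightly in the direction $\pm e_k$, and add a large multiple of $e_k$ to $U_0$ and nearly the same multiple of $f_k$ to $V_0$. The additions almost cancel in the velocity, but they transfer a prescribed amount from one inequality in \eqref{eq:ab} to the other.

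Let $\kappa:=\omega/8$, and choose a $C^1$ function $D$ with $|D-(\beta-\alpha)/2|\le\kappa$. Then
\begin{equation}\label{eq:D}
\alpha+D\ge3\kappa,\qquad\beta-D\ge3\kappa .
\end{equation}
We shall choose a positive $C^1$ function $\eta$, and afterwards a subsequence of $(e_j,f_j)$, relabelled as $(e_k,f_k)_{k\ge0}$. For any such choices, put
\[
E:=\sum_k\chi_ke_k,\qquad\psi_k:=\frac{\eta D\chi_k}{\|E\|^2},\qquad h:=\sum_k\psi_ke_k=\frac{\eta D}{\|E\|^2}E .
\]
Since $\ip{e_k}{e_{k+1}}\ge-\frac12$, we have $\|E\|\ge\frac12$. Also $\|E'\|\le\pi$. It follows that
\[
\ip Eh=\eta D,\qquad\|h\|\le2\eta|D|,\qquad\sum_k|\psi_k'|\le4|(\eta D)'|+20\pi\eta|D| .
\]
Take $\eta=\sum_k\eta_k\chi_k$ with constants $\eta_k>0$. By \eqref{eq:small}, we can make $\eta+|\eta'|$ smaller than any given positive continuous function. So we can fix $\eta$ in such a way that, \emph{for every subsequence},
\begin{equation}\label{eq:eta}
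\sum_k|\psi_k'|\le1,\qquad\|h\|\,(1+\|U_0\|+\|V_0\|)\le\kappa .
\end{equation}

Next put $s_k^\pm:=\chi_k/\eta+(\psi_k')_\pm$ and
\[
U:=U_0+\sum_ks_k^-e_k,\qquad V:=V_0+\sum_ks_k^+f_k .
\]
The functions $s_k^\pm$ are nonnegative, vanish outside $I_k$, and are at most $1+1/\eta$. Both $\|U\|$ and $\|V\|$ are at most $N:=\|U_0\|+\|V_0\|+1+1/\eta$. These bounds do not depend on the subsequence. Let
\[
\delta_k:=\|e_k+f_k\|+\sigma_A(e_k)+\sigma_B(f_k)+\max_{I_k}\big(|\ip{e_k}{q}|+|\ip{f_k}{q}|\big).
\]
The set $q(I_k)$ is a compact subset of $M$, while $e_j\wto e$ and $f_j\wto-e$. So $\delta_k$ is as small as we please if the $k$th term of the subsequence is taken far enough out. By \eqref{eq:small}, we can choose the subsequence so that $m:=\sum_k\delta_k(s_k^++s_k^-)$ satisfies
\begin{equation}\label{eq:m}
2m(t)+N(t)\int_t^\infty m\le\kappa(t)\qquad\text{for all }t .
\end{equation}
Finally, define
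\[
\zeta(t):=\int_t^\infty\sum_ks_k^+(e_k+f_k),\qquad X:=q+h+\zeta .
\]
We have $\|\zeta(t)\|\le\int_t^\infty m$. Hence $\|X-p\|\le\omega+2\kappa\to0$, which gives \eqref{eq:asym}. Since $\psi_k'=s_k^+-s_k^-$, we also have $X'=-(U+V)$.

From $\ip Eh=\eta D$ and \eqref{eq:eta} we obtain
\begin{align*}
\ip Uh&=D+\ip{U_0}{h}+\sum_k(\psi_k')_-\ip{e_k}{h}\ge D-\kappa,\\
\ip Vh&=-D+\ip{V_0}{h}-\sum_k(\psi_k')_+\ip{e_k}{h}+\sum_ks_k^+\ip{e_k+f_k}{h}\ge-D-\kappa-m .
\end{align*}
Sublinearity and \eqref{eq:ab} give $\ip Uq-\sigma_A(U)\ge\alpha-m$ and $\ip Vq-\sigma_B(V)\ge\beta-m$. Adding these estimates, and using \eqref{eq:D} and \eqref{eq:m}, we conclude that
\begin{align*}
\ip UX-\sigma_A(U)&\ge\alpha+D-\kappa-m-N\|\zeta\|\ge\kappa,\\
\ip VX-\sigma_B(V)&\ge\beta-D-\kappa-2m-N\|\zeta\|\ge\kappa .\qedhere
\end{align*}
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
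Fix admissible parameters, for instance $\gamma,\mu\in(0,2)$ and $\lambda\in(0,1]$. Every orbit satisfying \textup{(I)} and \textup{(II)} converges weakly to a point of $C$, and for each $z\in C$ the following are equivalent:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\{A,B\}$ is thinly regular at $z$;
\item for all cutters, every orbit that satisfies \textup{(I)} and \textup{(II)} and has weak limit $z$ converges strongly;
\item for all continuous regular cutters, every orbit with weak limit $z$ converges strongly.
\end{enumerate}
In particular, all orbits satisfying \textup{(I)} and \textup{(II)} converge strongly if and only if $\{A,B\}$ is thinly regular.
\end{theorem}

\begin{proof}
Let $(x_n)$ satisfy (I) and (II). By Lemma~\ref{lem:descent}, it is Fej\'er monotone and $\dm(x_n,A)+\dm(x_n,B)\to0$. So its weak cluster points lie in $C$, and it converges weakly to a point of $C$. If the limit is $z$, then Lemma~\ref{lem:dini} shows that $(x_n)$ satisfies \eqref{eq:thin}. Hence (a) implies (b). By Lemma~\ref{lem:descent}(iii), (b) implies (c).

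Suppose that (a) fails, and take $z=0$. Let $X,U,V,\kappa$ be as in Proposition~\ref{prop:curve}. For times $0=t_0<t_1<\cdots$ to be chosen, put
\[
x_n:=X(t_n),\qquad u_n:=\frac1{\lambda a}\int_{t_n}^{t_{n+1}}U,\qquad v_n:=\frac1{\lambda b}\int_{t_n}^{t_{n+1}}V,\qquad y_n:=x_n-au_n .
\]
Then $x_{n+1}=x_n-\lambda(au_n+bv_n)$. The points $x_n$ are distinct, because $\ip{X'}{X}\le-2\kappa<0$.

For $j=0,1,\dots$ let $L_j\ge1$ be a bound for $\|U\|+\|V\|$ on $[0,j+2]$, and let $\kappa_j$ be the minimum of $\kappa$ on that interval. Set
\[
K:=1+\frac1\lambda\Big(1+\frac1a+\frac1b\Big),\qquad
\tau_j:=\min\Big\{\frac{\kappa_j}{2KL_j^2},\ \frac1{(j+1)L_j}\Big\}.
\]
Suppose that $t_n\in[j,j+1)$ and $0<t_{n+1}-t_n\le\tau_j$. For $t\in[t_n,t_{n+1}]$, each of the points $x_n$, $x_n-u_n$ and $y_n-v_n$ is within $KL_j\tau_j$ of $X(t)$. So \eqref{eq:curve} gives $\ip{U(t)}{x_n}>0$ and
\[
\inf_{s\in A}\ip{U(t)}{x_n-u_n-s}\ge\frac{\kappa_j}2,\qquad
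\inf_{s\in B}\ip{V(t)}{y_n-v_n-s}\ge\frac{\kappa_j}2 .
\]
Integrating shows that $u_n$ is a strict cut for $A$ at $x_n$, and that $v_n$ is a strict cut for $B$ at $y_n$. Moreover, $\ip{y_n}{x_n}$ is strictly decreasing as a function of $t_{n+1}$ in this range. We may therefore choose $t_{n+1}-t_n\in[\tau_j/2,\tau_j]$ so that $y_n$ differs from $y_0,\dots,y_{n-1}$.

With these choices $t_n\to\infty$ and $y_n-x_n\to0$. By \eqref{eq:asym}, both sequences converge weakly to $0$ and their norms have a positive limit. So neither has a strong cluster point. Also $\dm(x_n,A)\to0$ and $\dm(y_n,B)\to0$. Lemma~\ref{lem:ext} gives continuous regular cutters with $\PP_Ax_n=x_n-u_n$ and $\PP_By_n=y_n-v_n$. The sequence $(x_n)$ is an orbit of these cutters, so (c) fails.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains Theorem~\ref{thm:DLR}. Under each of the three assumptions there, the pair is regular on a ball that is centred in $C$ and contains $x_0$, and hence contains the orbit. If the weak limit is interior to the ball, Lemma~\ref{lem:regthin} applies. If it lies on the bounding sphere, weak convergence within the ball is automatically strong.
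\end{remark}

We turn to the Douglas--Rachford parameters. The counterexamples for these in \cite{DLR} have $A=B=\{0\}$. The next theorem identifies all pairs for which the iterates can fail to approach a feasible point.

\begin{theorem}\label{thm:DR}
Let $\gamma=\mu=0$ and $\lambda\in(0,1)$. The following are equivalent:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $0\in\inte(A-B)$;
\item for all cutters, every orbit satisfying \textup{(I)} and \textup{(II)} converges strongly to a point of $C$;
\item for all continuous regular cutters, every orbit converges weakly to a point of $C$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume that $0\in C$. If (a) holds, Lemmas~\ref{lem:supp}(iii) and~\ref{lem:descent}(ii) give
\[
\delta\|u_n\|\le\sigma_{A_1}(u_n)+\sigma_{B_1}(-u_n)\le\sigma_A(u_n)+\sigma_B(v_n)+\|u_n+v_n\|\to0 .
\]
So $u_n,v_n\to0$. Conditions (I) and (II) and bounded regularity of the pair give $\dm(x_n,C)\to0$, and (b) follows from Fej\'er monotonicity. By Lemma~\ref{lem:descent}(iii), (b) implies (c).

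Suppose that (a) fails, and take $e_j,f_j,e$ from Lemma~\ref{lem:supp}(iv). If $e\neq0$, then $P_Ae=P_B(-e)=0$. With the projections as cutters, $e$ is then a fixed point of $\mathcal T$ outside $A$, and (c) fails. So assume that $e_j\wto0$. Since $C\ne\HH$ is closed and convex, we can fix $w$ with $\dm(w,C)\ge1$. We construct an orbit whose weak cluster points are all close to $w$.

\medskip\noindent\emph{Step 1: choice of constants.}
For $g\neq0$, let
\[
\Phi_{g,s}x:=x-2\,\frac{\ip gx-s}{\|g\|^2}\,g
\]
be the reflection in the hyperplane $\ip g\cdot=s$. There is a constant $K$, depending only on $\|w\|$, such that
\begin{equation}\label{eq:lip}
\|\Phi_{g,s}x-\Phi_{\hat g,0}x\|\le K(\|g-\hat g\|+|s|)
\quad\text{if }\|\hat g\|=1,\ \|g-\hat g\|\le\tfrac12,\ \|x\|\le\|w\|+1 .
\end{equation}
As $\delta\downarrow0$, the complex number $c(\delta):=1-\lambda+\lambda\exp(2i\delta)$ has argument $2\lambda\delta+O(\delta^2)$ and modulus $1-O(\delta^2)\le1$. We can therefore choose integers $N_k$ and angles $\delta_k\in(0,\frac13]$ with
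\[
\arg c(\delta_k)=\frac\pi{2N_k},\qquad\prod_{k\ge0}|c(\delta_k)|^{N_k}\ge\frac34 .
\]
Next choose a decreasing positive sequence $(\eps_k)$ with
\begin{equation}\label{eq:epsDR}
12K\sum_kN_k\eps_k\le\frac18,\qquad(2\|w\|+8)\,\eps_0\le\frac18 .
\end{equation}
After passing to a subsequence of $(e_j,f_j)$, the Gram--Schmidt process gives orthonormal vectors $g_k\perp w$ such that $\|e_k-g_k\|$, $\|f_k+g_k\|$, $\sigma_A(e_k)$ and $\sigma_B(f_k)$ are all at most $\eps_k$.

\medskip\noindent\emph{Step 2: a model orbit.}
Start from $\hat x_0:=w+g_0$ and proceed in stages $k=0,1,\dots$, where stage $k$ has $N_k$ steps. During stage $k$, identify the span of $g_k$ and $g_{k+1}$ with $\mathbb C$ by $g_k=1$ and $g_{k+1}=i$. If step $n$ is the $l$th step of this stage, with $0\le l<N_k$, put $\theta:=\min\{l\pi/(2N_k),\,\pi/2-\delta_k\}$ and
\begin{gather*}
\hat E_n:=\exp(i\theta),\qquad\hat F_n:=-\exp(i(\theta+\delta_k)),\\
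\hat y_n:=\Phi_{\hat E_n,0}\hat x_n,\qquad\hat x_{n+1}:=(1-\lambda)\hat x_n+\lambda\Phi_{\hat F_n,0}\hat y_n .
\end{gather*}
The two reflections fix $w$, and their composition rotates the plane by $2\delta_k$. So each step multiplies $\hat x_n-w$ by $c(\delta_k)$, and stage $k$ turns a positive multiple of $g_k$ into a positive multiple of $g_{k+1}$. Both $\hat x_n-w$ and $\hat y_n-w$ lie in the current plane and have norm in $[\frac34,1]$. Since the argument of $\hat x_n-w$ lies in $[\theta,\theta+\delta_k]$,
\begin{equation}\label{eq:model}
\min\big\{\ip{\hat E_n}{\hat x_n},\ \ip{\hat F_n}{\hat y_n}\big\}\ge\tfrac34\cos2\delta_k\ge\tfrac12 .
\end{equation}

\medskip\noindent\emph{Step 3: the actual orbit.}
The vector $\hat E_n$ is a combination of $g_k,g_{k+1}$ with coefficients in $[0,1]$. Let $E_n$ be the same combination of $e_k,e_{k+1}$. Likewise, obtain $F_n$ from $\hat F_n$ by replacing $-g_k,-g_{k+1}$ with $f_k,f_{k+1}$. Then $\|E_n-\hat E_n\|$, $\|F_n-\hat F_n\|$, $\sigma_A(E_n)$ and $\sigma_B(F_n)$ are at most $2\eps_k$. Put
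\[
x_0:=\hat x_0,\qquad y_n:=\Phi_{E_n,s_n}x_n,\qquad x_{n+1}:=(1-\lambda)x_n+\lambda\Phi_{F_n,s_n'}y_n .
\]
Here $s_n,s_n'\in[3\eps_k,4\eps_k]$ are chosen successively so that neither $(x_n)$ nor $(y_n)$ repeats a term. This is possible because $\Phi_{g,s}x$ is injective in $s$.

Reflections are isometries. So by \eqref{eq:lip}, each reflection in stage $k$ increases the distance from the model by at most $6K\eps_k$. By \eqref{eq:epsDR},
\[
\|x_n-\hat x_n\|\le\tfrac18,\qquad\|y_n-\hat y_n\|\le\tfrac18\qquad\text{for all }n .
\]
Together with \eqref{eq:epsDR} and \eqref{eq:model}, this gives $\ip{E_n}{x_n}-s_n\ge\frac14$ and $\ip{F_n}{y_n}-s_n'\ge\frac14$. Hence $u_n:=\frac12(x_n-y_n)$ is a positive multiple of $E_n$ with norm at least $\frac18$. It is a strict cut for $A$ at $x_n$, because $\ip{E_n}{x_n-u_n}=s_n>\sigma_A(E_n)$. In the same way, $v_n:=\frac12(y_n-\Phi_{F_n,s_n'}y_n)$ is a strict cut for $B$ at $y_n$ with norm at least $\frac18$.

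If the stages of $n$ and $n'$ differ by at least two, then their planes are orthogonal, so $\|x_n-x_{n'}\|$ and $\|y_n-y_{n'}\|$ are at least $\frac34$. Thus neither sequence has a strong cluster point. By Lemma~\ref{lem:ext}, $(x_n)$ is an orbit of continuous regular cutters. Since $\hat x_n\wto w$, every weak cluster point of $(x_n)$ is within $\frac18$ of $w$, and so lies outside $C$. Hence (c) fails.
\end{proof}

\section{Implementations}\label{sec:imp}

By Lemma~\ref{lem:descent}(iii), the convergence statements above apply to all boundedly regular cutters, and in particular to exact projections. We first give a class of constraints for which thin regularity is easy to check.

\begin{corollary}\label{cor:L2}
Let $\HH=L^2(\Omega)$ for a finite measure space $\Omega$. Suppose that $A$ is bounded in $L^p$ for some $p\in(2,\infty]$, and that $C-C$ contains $\{x:\|x\|_\infty\le\delta\}$ for some $\delta>0$. Then $\{A,B\}$ is thinly regular. Hence, for admissible parameters, every orbit satisfying \textup{(I)} and \textup{(II)} converges strongly.
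\end{corollary}

\begin{proof}
The set $C$ is bounded in $L^2$. Let $R:=\max\{1,\operatorname{diam}C\}$. For $z\in C$ and $h\in\HH$,
\[
\delta\|h\|_{L^1}\le\sup_{c,c'\in C}\ip h{c-c'}\le2R\,|h|_z .
\]
If $(z_k)$ satisfies \eqref{eq:thin}, then $P_Az_k-z$ therefore tends to zero in $L^1$. It is also bounded in $L^p$, so it tends to zero in $L^2$ by H\"older's inequality. Thus $z_k\to z$.
\end{proof}

Such a pair can fail to be regular near every feasible point.

\begin{example}\label{ex:L2}
Let $\HH=L^2(0,1)$, and choose pairwise disjoint intervals $J_j$ and $G_{jk}$ of positive length in $(0,1)$, for $j,k\ge1$. Let $r_{jk}$ be the $k$th Rademacher function of $J_j$, extended by zero. Writing $\av_J$ for the mean over $J$, put
\[
A:=\{x:|x|\le1\text{ a.e.}\},\qquad
B:=\{x:\ 4\av_{J_j}(x\,r_{jk})\le1+\av_{G_{jk}}(x)\ \text{ for all }j,k\}.
\]
Both sets are closed and convex, and $C$ contains $\{x:\|x\|_\infty\le\frac15\}$. So Corollary~\ref{cor:L2} applies.

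Now fix any $z\in C$ and any $j$, and let $\Omega_j:=J_j\cup\bigcup_kG_{jk}$. Let $z_k$ equal $r_{jk}$ on $\Omega_j$ and $z$ elsewhere. Then $z_k\in A$ and $z_k+3\cdot\mathbf 1_{G_{jk}}\in B$, so
\[
\dm(z_k,B)\le3|G_{jk}|^{1/2}\to0\qquad(k\to\infty).
\]
On the other hand, every $x\in C$ has $\av_{J_j}(x\,r_{jk})\le\frac12$, so $\dm(z_k,C)\ge\frac12|J_j|^{1/2}$ for all $k$. Finally, $\|z_k-z\|\le2|\Omega_j|^{1/2}$, which is arbitrarily small for large $j$.

Thus $\{A,B\}$ is regular on no ball of positive radius centred in $C$. The regularity hypotheses on the pair in \cite{BB96,CRZ18,CRZ25,DLR} all fail, yet Theorem~\ref{thm:main} gives strong convergence.
\end{example}

In two common situations the two notions coincide, and Theorem~\ref{thm:main} then shows that the classical hypothesis is necessary.

\begin{corollary}\label{cor:nec}
Suppose that closed bounded subsets of $C$ are compact (for example, $C$ is a singleton), or that $A$ and $B$ are subspaces. Fix admissible parameters. Then all orbits of all continuous regular cutters converge strongly if and only if $\{A,B\}$ is boundedly regular.
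\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main} and Lemma~\ref{lem:regthin}, it suffices to show that thin regularity fails when bounded regularity does. Take a bounded sequence with $\dm(z_k,A)+\dm(z_k,B)\to0$ and $\inf_k\dm(z_k,C)>0$. We may assume that $z_k\wto z\in C$.

In the first case $|z_k-z|_z\to0$, because weak convergence is uniform on compact sets. So thin regularity fails at $z$. In the second case, the vectors $z_k-P_Cz_k\in C^\perp$ have the same distances to $A$, $B$ and $C$ as $z_k$. They converge weakly to $0$, and $|\cdot|_0$ vanishes on them. So thin regularity fails at $0$.
\end{proof}

Finally, we consider subgradient projectors. For a convex function $f:\mathbb R^d\to\mathbb R$ with a selection $s$ of its subdifferential, the subgradient projector maps $x$ to $x-f(x)s(x)/\|s(x)\|^2$ if $f(x)>0$, and fixes $x$ otherwise. The convergence result for these operators in \cite[Section 4]{DLR} requires $\gamma,\mu>0$.

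\begin{corollary}
Let $f,g:\mathbb R^d\to\mathbb R$ be convex, let $A=\{f\le0\}$ and $B=\{g\le0\}$, and suppose that $0\in\inte(A-B)$. If $\gamma=\mu=0$ and $\lambda\in(0,1)$, then every orbit of the subgradient projectors of $f$ and $g$ converges to a point of $C$.
\end{corollary}

\begin{proof}
In $\mathbb R^d$, a subgradient projector is a boundedly regular cutter for its nonempty zero sublevel set \cite[Example 3.5(b)]{CRZ18}. Apply Lemma~\ref{lem:descent}(iii) and Theorem~\ref{thm:DR}.
\end{proof}

\section{Discussion}\label{sec:disc}

The two characterisations separate cutters from projections even for linear problems. Let $A$ and $B$ be closed subspaces whose sum is dense but not closed. Alternating projections converge strongly by von Neumann's theorem. The Douglas--Rachford iterates converge weakly to a fixed point \cite{LM}, and all fixed points are feasible because no hyperplane separates the sets \cite{BCL}. However, the pair is not boundedly regular \cite[Section 5]{BB96}, and $0\notin\inte(A-B)$. By Corollary~\ref{cor:nec} and Theorem~\ref{thm:DR}, both conclusions fail for suitable continuous regular cutters.

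\subsection{Further Investigation}

Our necessity results concern the class of all continuous regular cutters. For a smaller class, such as subgradient projectors or linearly regular cutters, a weaker condition on the sets may suffice. We have also not treated the Peaceman--Rachford parameters $\gamma=\mu=0$, $\lambda=1$.

Lemma~\ref{lem:dini} involves only the intersection, so the sufficiency argument extends to Fej\'er monotone methods for any finite number of sets. The balancing step of Proposition~\ref{prop:curve} is specific to two sets, and we do not know whether the converse holds for three or more.

\subsection{Conclusion}

Fej\'er monotonicity by itself forces convergence in the directions in which the feasible set has width. Regularity in the remaining directions is exactly what is needed for all averaged relaxed cutter orbits satisfying (I) and (II) to converge strongly, whichever admissible parameters are used. At the Douglas--Rachford parameters, the exact condition is $0\in\inte(A-B)$.

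\end{document}
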